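# Exact error of orthogonal series modal regression at small bandwidths

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine the exact order of the $L^2$ error of the orthogonal series modal regression estimator of Wang and Zhao, defined by global maximization with $k$ Legendre polynomials and a Gaussian kernel of bandwidth $h$. We assume a smooth model with negligible truncation error, and $k=n^{a+o(1)}$, $h=n^{-b+o(1)}$ with $a>0$, $b\le 1/3$ and $5a+b<1<a+7b$. If $a+5b<1$, the known rate $\sqrt{k/(nh^3)}$ cannot be improved. If $a+5b>1$, it improves by a power of $n$, to exactly $[k/\{nh\log(k/(nh^5))\}]^{1/4}$, and we find the constant. In this second regime the error at a random evaluation point is asymptotically normal after a new standardization, and the published pointwise limit theorem fails at almost every point.

**Keywords:** modal regression; orthogonal series; lower bound; undersmoothing; Gaussian extremes

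## 1. Introduction

Modal regression [2] estimates the most likely response at each value of a covariate. Wang and Zhao [1] proposed orthogonal series nonparametric modal regression (OSNMR), which maximizes a kernel criterion over the span of $k$ basis functions. They give the $L^2$ bound
$$O_p\big(\sqrt{k/(nh^3)}+h^2+k^{-s}\big)$$
and a pointwise normal limit with a sandwich variance. Their growth conditions compare $k$ only with $nh^3$, so they allow $k/(nh^5)\to\infty$. This happens, for example, with the usual density estimation bandwidth $h=n^{-1/5}$.

The role of $nh^5$ is classical in fixed dimension, where it controls the second derivative of the criterion. See Eddy [8] and Romano [9] for the mode of a density, Grund and Hall [10] for the effect of the bandwidth on its error, and Kemp and Santos Silva [3] and Yao and Li [4] for linear modal regression. Nonparametric versions use local polynomials [5], splines [6] or empirical risk minimization [7]. Cattaneo et al. [11] treat partitioning-based M-estimators with possibly nonconvex losses. We know of no published exact rate, constant or limit law for a series modal estimator when both $k$ and $k/(nh^5)$ diverge.

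In that regime the criterion behaves like a rapidly oscillating Gaussian field minus a parabola. The closest earlier results concern the one-dimensional form of this problem, which arises in Burgers turbulence. Kida [12] found a logarithmic correction with exponent $1/4$ there, and Molchanov et al. [13] gave rigorous limit theorems. High-dimensional relatives include the random energy model [14] and isotropic random potentials [15]. The field considered here has growing dimension and is not isotropic, because two polynomials can nearly agree on part of the interval and differ elsewhere.

We show how far the stochastic term of [1] can be improved over the range stated in the abstract. It is exact when $a+5b<1$. When $a+5b>1$, we obtain the true rate, its constant, and the distribution of the error across evaluation points. The main step evaluates the maximum of a band-limited Gaussian field to relative accuracy $o(1/\log n)$. It borrows two general devices: planting a solution, as in Achlioptas and Coja-Oghlan [16], and amplifying a small probability by concentration, as in Frieze [17].

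Section 2 describes the estimator, Section 3 states the results, Section 4 gives an example, and Section 5 discusses their scope. The proofs are in Appendix A.

## 2. Modal regression and the series estimator

We observe independent copies $(X_i,Y_i)$, $i\le n$, of
$$Y=m(X)+\epsilon,\qquad X\in[-1,1].$$
Here $X$ has density $p$. Given $X=x$, the error has density $g(t\mid x)$ and distribution function $G(t\mid x)$. Primes on $g$ denote derivatives in $t$.

Let $\Psi_k(x)$ be the vector of the first $k$ normalized Legendre polynomials, and let $\mathcal P_k$ be their span. Let $\phi$ be the standard normal density and $\phi_h=h^{-1}\phi(\cdot/h)$. These are the basis and kernel implemented in [1]. The estimator $\hat m_k$ is any measurable global maximizer of
$$Q_n(f)=\frac1n\sum_{i=1}^n\phi_h\{Y_i-f(X_i)\},\qquad f\in\mathcal P_k .$$
Under the conditions below, a maximizer exists with probability tending to one. Otherwise set $\hat m_k=0$.

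## 3. Asymptotic properties

**Condition 1.** *The density $p$ is Lipschitz and strictly positive on $[-1,1]$.*

**Condition 2.** *The density $g$ is bounded, and $G$ is four times continuously differentiable in $(x,t)$ on $[-1,1]\times[-t_0,t_0]$ for some $t_0>0$. For some $c>0$ and all $x,t$,*
$$g(0\mid x)-g(t\mid x)\ge c\min(t^2,1).$$

**Condition 3.** *$k=n^{a+o(1)}$ and $h=n^{-b+o(1)}$, where $a>0$, $b\le1/3$ and $5a+b<1<a+7b$.*

**Condition 4.** *$\inf_{f\in\mathcal P_j}\|m-f\|_\infty=O(j^{-s})$, where $as>\max\{(1-a-3b)/2,\ (1-a-b)/4\}$.*

Condition 2 allows skewed, heavy-tailed and heteroscedastic errors. The inequality $a+7b>1$ and Condition 4 make the smoothing and truncation biases negligible. We use $5a+b<1$ to localize the global maximizer and $b\le1/3$ for a Gaussian approximation.

Put $\lambda=k/(nh^5)$ and
$$r_n=\begin{cases}\{k/(nh^3)\}^{1/2},& a+5b<1,\\[2pt] \{k/(nh\log\lambda)\}^{1/4},& a+5b>1.\end{cases}$$

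**Theorem 1** (Exact rate). *Suppose that Conditions 1–4 hold and $a+5b\ne1$. There is a constant $C$ such that, with probability tending to one,*
$$C^{-1}r_n\le\|\hat m_k-m\|_{L^2}\le Cr_n .$$

When $a+5b>1$, the rate $r_n$ is smaller than $\sqrt{k/(nh^3)}$ by the factor $(\lambda\log\lambda)^{1/4}$. To describe this regime, define
$$\omega(x)=\frac1{\pi\sqrt{1-x^2}},\qquad \sigma^2(x)=\frac{1}{\pi^{1/4}|g''(0\mid x)|}\left\{\frac{g(0\mid x)\,\omega(x)}{p(x)}\right\}^{1/2}.$$
Write $|A|$ for Lebesgue measure and $\Phi$ for the standard normal distribution function.

**Theorem 2** (Exact constant and limit law). *Suppose that Conditions 1–4 hold and $a+5b>1$.*

*(a) For every continuous $\varphi$ on $[-1,1]$,*
$$r_n^{-2}\int\varphi\,(\hat m_k-m)^2\,dx\ \xrightarrow{p}\ \int\varphi\,\sigma^2\,dx .$$

*(b) For every Borel set $A\subset[-1,1]$ and every real $z$,*
$$\left|\left\{x\in A:\frac{\hat m_k(x)-m(x)}{r_n\sigma(x)}\le z\right\}\right|\ \xrightarrow{p}\ |A|\,\Phi(z).$$

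Part (b) gives a standard normal limit at an independent evaluation point drawn from any density. The variance used in Theorem 2 of [1] is instead
$$s_n^2(x)=(nh^3)^{-1}\Psi_k(x)^\top H_k^{-1}V_kH_k^{-1}\Psi_k(x),$$
where $H_k=-E\{g''(0\mid X)\Psi_k\Psi_k^\top\}$ and $V_k=(\int\phi'^2)\,E\{g(0\mid X)\Psi_k\Psi_k^\top\}$. Both matrices have eigenvalues bounded away from zero and infinity, and $\|\Psi_k(x)\|^2/k\to\omega(x)$ at interior points [18]. Thus $s_n^2(x)\asymp k\omega(x)/(nh^3)$, whereas $r_n^2\sigma^2(x)$ has a smaller order and involves $\sqrt{\omega(x)}$.

**Corollary 1.** *Under the assumptions of Theorem 2, for any nonrandom centering $B_n(x)$, the convergence*
$$\{\hat m_k(x)-m(x)-B_n(x)\}/s_n(x)\xrightarrow{d}N(0,1)$$
*fails for almost every $x$.*

## 4. An example

Let $X$ be uniform, let $m(x)=2\sin(\pi x)$, and let $\epsilon\sim t(3)$ be independent of $X$. Take $h=n^{-1/5}$ and $k=\lfloor n^{1/10}\rfloor$. Our conditions hold, and so do Conditions 1–6 and the undersmoothing condition of [1].

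The bound of [1] on the squared error is $O_p(n^{-3/10})$. Theorem 2 gives
$$n^{7/20}(\log n)^{1/2}\,\|\hat m_k-m\|_{L^2}^2\ \xrightarrow{p}\ \frac{3\sqrt{10}}4(3\pi)^{1/4}\frac{\Gamma(3/4)}{\Gamma(5/4)}\approx5.62 .$$
By Corollary 1, both assertions of Theorem 2 of [1] fail in this example at almost every point.

## 5. Conclusions and discussion

Under Conditions 1–4, the line $a+5b=1$ separates the tunings for which the stochastic term of [1] is exact from those for which it is too large by a power of $n$. The second regime is undersmoothed, so the improvement does not change the optimally tuned rate. It does change inference, because undersmoothing too far invalidates the sandwich variance.

We do not treat the critical line, or the local maximizers that the modal EM algorithm may return. Theorem 2(b) describes the error across evaluation points and does not assert a limit at each fixed point. The proof involves logarithmic scales, and we make no claim about accuracy at moderate sample sizes.

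## Appendix A

Throughout, $\ell=\log n$ and $\xi_0\sim N(0,1)$. The positive constants $c,C$ may change between occurrences. We put $\kappa(x)=-p(x)g''(0\mid x)$, which is Lipschitz and bounded away from zero.

A bounded real function has *type $\nu$* if its spectrum lies in $[-\nu,\nu]$. It is then entire, with $\|f^{(d)}\|_\infty\le\nu^d\|f\|_\infty$ and $|f(z)|\le e^{\nu|\operatorname{Im}z|}\|f\|_\infty$ [19].

### A.1. Preliminary results

We use three standard results.

**(T1)** Gaussian concentration and Dudley's bound [20]. The supremum of a bounded continuous Gaussian process with variances at most $\varsigma^2$ differs from its mean by more than $t$ with probability at most $2e^{-t^2/(2\varsigma^2)}$. Suppose also that the process is centered and indexed by a subset of a ball of radius $e^B$ in $\mathbb R^d$, where $B\ge1$. If its increments have standard deviation at most $\varsigma e^B$ times the distance, then its absolute supremum is at most $C\varsigma\sqrt{dB}$ with probability at least $1-2e^{-d}$.

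**(T2)** Relative deviations [21]. With probability tending to one, uniformly over a class of sets of VC dimension at most $d$,
$$|P_nA-PA|\le C\{\sqrt{P(A)\,d\ell/n}+d\ell/n\}.$$

**(T3)** Tusnády's coupling [22]. The empirical distribution process of $n$ uniform points in $[0,1]^2$ can be coupled with a Brownian bridge on the square, with uniform error $O_p(\ell^2/\sqrt n)$.

For odd $N$, let $\mathcal T_N$ be the $N$-dimensional space of real trigonometric polynomials of period $N$ with frequencies in $(-\pi,\pi)$. Give it the $L^2[0,N]$ norm and the corresponding Lebesgue measure $df$. For every $t$, the sampling map $f\mapsto(f(t+j))_{j=0}^{N-1}$ is an isometry onto $\mathbb R^N$. This yields an inequality of Brascamp–Lieb type.

**Lemma 1.** *For measurable $\Lambda$ bounded above, with the value $-\infty$ allowed and the right side well defined,*
$$\int_{\mathcal T_N}\exp\Big\{\int_0^N\Lambda(t,f(t))\,dt\Big\}df\le\exp\int_0^N\log\Big\{\int e^{\Lambda(t,y)}dy\Big\}dt .$$

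*Proof.* The exponent on the left is $\int_0^1\sum_j\Lambda(t+j,f(t+j))\,dt$. Apply Hölder's inequality to this average over $t$. For each $t$, the integral over $f$ factorizes by the isometry. □

The next lemma is a standard inequality of Remez type.

**Lemma 2.** *If $f$ has type $\nu$, $E$ is a subset of positive measure of an interval $I$, and $d\ge2$ is an integer, then*
$$\sup_I|f|\le(2e|I|/|E|)^d\sup_E|f|+(e\nu|I|/d)^d\|f\|_\infty .$$

*Proof.* Choose $d$ nodes in the closure of $E$ with $|t_i-t_j|\ge|i-j||E|/(d-1)$. On $I$, the absolute values of the Lagrange basis polynomials sum to at most
$$\{2(d-1)|I|/|E|\}^{d-1}/(d-1)!.$$
The interpolation remainder is at most $\nu^d|I|^d\|f\|_\infty/d!$. Now use $j!\ge(j/e)^j$. □

### A.2. The maximum of a band-limited Gaussian field

Let $W$ be white noise on $(\mathbb R/N\mathbb Z)\times\mathbb R$, and let $\chi(y)=(2/\pi)^{1/4}e^{-y^2}$. For an arc $I$ and a parameter $u>1$, put $R=e^{u^2/2}/u$ and
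$$Z_I(f)=\int_{I\times\mathbb R}\chi(y-f(t))\,dW,\qquad H(f)=uZ_I(f)-\frac12\int_I(f/R)^2dt. \tag{A.1}$$

**Proposition 1.** *Fix $\eta>0$, $C_1>0$ and a $C^2$ function $\psi$ with $|\psi''|\le1/2$. Let $u$ be sufficiently large, $u^{15}\le N\le u^{17}$ and $N-|I|\le Nu^{-5}$. With probability at least $1-e^{-u^3}$, both of the following hold.*

*(i) Every $f\in\mathcal T_N$ with $\|f\|_\infty\le e^{C_1u^2}$ satisfies*
$$H(f)+\int_I\psi(f/R)\,dt\le N\{u^2+\log Ee^{\psi(\xi_0)}+\eta\}.$$

*(ii) Some $f\in\mathcal T_N$ with $\|f\|_\infty\le uR$ satisfies $H(f)\ge N(u^2-\eta)$.*

*Proof of (i).* Write $\chi=\chi^\flat*\phi_{1/u}$, where $\chi^\flat$ is a narrower Gaussian function with $\|\chi^\flat\|_2^2=(1-2u^{-2})^{-1/2}$. Define $Z^\flat_I$ with $\chi^\flat$ in place of $\chi$. Put $V(y)=y^2/2-\psi(y)$ and
$$\mathcal Z=\int_{\mathcal T_N}\exp\Big\{uZ_I^\flat(f)-\int_IV(f/R)-e^{-2C_1u^2}\int_{I^c}f^2\Big\}df .$$
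By Lemma 1,
$$\log E\mathcal Z\le N\Big\{\frac{u^2+1}2+\log(\sqrt{2\pi}R)+\log Ee^{\psi(\xi_0)}+o(1)\Big\}.$$

Let $\zeta$ be an independent standard Gaussian vector in $\mathcal T_N$. Each $\zeta(t)$ is standard normal, so $E_\zeta Z_I^\flat(f+\zeta/u)=Z_I(f)$. Apply Jensen's inequality under the law of $f+\zeta/u$. Simultaneously for all $f$ in (i), it gives
$$\log\mathcal Z\ge uZ_I(f)-\int_IV(f/R)+\frac N2\log\frac{2\pi e}{u^2}-o(N).$$
By Markov's inequality, $\log\mathcal Z\le\log E\mathcal Z+\eta N/2$ except with probability $e^{-\eta N/2}$. Since $\log(uR)=u^2/2$, this proves (i).

*Proof of (ii).* Set
$$\beta=\sqrt{u^2-\eta},\qquad D=u^{41/20},\qquad M=u^{1/10},\qquad R_1=Re^{-u^2/200},$$
and let $q_0(y)=e^{-y^2/2}$ and $q_1(y)=yq_0(y)$. The functions $\chi$ and $-\chi'$ are orthonormal. Their inner products with $\chi(\cdot-y)$ are $q_0(y)$ and $q_1(y)$.

**Step 1: planting.** Let $\Pi$ be the law of $R$ times a standard Gaussian vector in $\mathcal T_N$, conditioned to have supremum norm at most $R\log u$. The conditioning event has probability tending to one.

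Under a new law $P_1$, draw $f\sim\Pi$ and let
$$dW=dW_0+\beta\chi(y-f(t))\,dt\,dy,$$
where $W_0$ is white noise independent of $f$. Write $Z$ for the field on the whole circle. The likelihood ratio of $W$ with respect to white noise is
$$\mathcal L=\int e^{\beta Z(\tilde f)-N\beta^2/2}\,\Pi(d\tilde f).$$
Integrating $\chi(y-f(t))$ and $-\chi'(y-f(t))$ against $W_0$ defines independent Brownian motions $B_0(t)$ and $B_1(t)$, independent of $f$.

Let $\zeta$ now be the projection of $dB_1$ on $\mathcal T_N$, a standard Gaussian vector. Given $(f,\zeta)$, the variable $Z_I(f+\zeta/\beta)$ is Gaussian with variance at most $N$ and mean
$$\int_Iq_0(\zeta/\beta)(\beta+\zeta^2/\beta)\,dt=\beta|I|+\frac N{2\beta}\{1+o_p(1)\}.$$
Also $\int_I(f+\zeta/\beta)^2/R^2=N+o_p(N)$. Hence $H(f+\zeta/\beta)=N\{u^2-\eta/2+o_p(1)\}$. Therefore the event
$$\mathcal A=\Big\{\sup_{\|\tilde f\|_\infty\le uR}H(\tilde f)\ge N(u^2-2\eta/3)\Big\}$$
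has $P_1(\mathcal A)\to1$.

Steps 2–4 will show that
$$P_1(\mathcal L\le e^{3N/D})\to1. \tag{A.2}$$
Then $\mathcal A$ has probability at least $\frac12e^{-3N/D}$ under white noise. Apply (T1) with $\varsigma=u\sqrt N$. The mean of the supremum is at least $N(u^2-2\eta/3)-CuN/\sqrt D$, and $u/\sqrt D\to0$. A second application of (T1) gives (ii).

**Step 2: conditioning.** Write $\delta=\tilde f-f$, so that $\|\delta\|_\infty\le uR$. Integrating out the part of $W_0$ orthogonal to $B_0$ and $B_1$ gives
$$E_1(\mathcal L\mid f,B_0,B_1)=\int e^{\mathcal E(\delta)}\,\Pi(d\tilde f),$$
where
$$\mathcal E(\delta)=\beta^2\!\int\!\Upsilon(\delta)\,dt+\beta\!\int\! q_0(\delta)\,dB_0+\beta\!\int\! q_1(\delta)\,dB_1,\qquad \Upsilon=\frac{1-(1-q_0)^2-q_1^2}2 .$$
Direct calculation shows that $0\le\Upsilon\le q_0$ and $\Upsilon(y)\le\frac12-\frac1{14}\min(y^2,1)$. Near zero, $\Upsilon(y)=\frac12-\frac12y^2+O(y^4)$.

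Fix $\alpha\in(0,1/400)$, small in terms of $\eta$. Choose an even function $K$ whose Fourier transform takes values in $[0,1]$, equals one on $[-\pi,\pi]$, and vanishes outside $(1+\alpha)[-\pi,\pi]$. A Gevrey cutoff achieves this with $|K(t)|+|K'(t)|\le Ce^{-|t|^{0.99}}$. Then $K*\delta=\delta$. Put $\xi=K*dB_1$.

Partition $[0,N]$ into *cells* $J$ with integer endpoints and lengths in $[D,2D]$. With probability tending to one, for all $s,t$ and all cells,
$$\begin{gathered}|B_i(t)-B_i(s)|\le(\sqrt{|t-s|}+u^{-10})\log u,\qquad\|\xi\|_\infty\le\log u,\\ \int_J\xi^2\le(1+2\alpha)|J|,\qquad\int_J(f/R)^2\ge(1-\alpha)|J|.\end{gathered} \tag{A.3}$$
The first line follows from Gaussian maximal inequalities, since $N\le u^{17}$. Before the conditioning in $\Pi$, the integrals in the second line are Gaussian quadratic forms of operator norm at most one. Their means are at most $(1+\alpha+1/N)|J|$ and exactly $|J|$, respectively. Each inequality therefore fails with probability at most $e^{-cD}$.

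Fix a realization satisfying (A.3). Integrals against $dB_i$ are henceforth defined pathwise by integration by parts. Let $\|\varphi\|_{BV}$ be the $L^1$ norm plus the total variation. Summing over unit intervals gives
$$\Big|\int\varphi\,dB_i\Big|\le C\|\varphi\|_{BV}\log u. \tag{A.4}$$
We also need the following bound for $q\in\{q_0,1-q_0,q_1\}$:
$$\Big|\int_Jq(\delta)\,dB_i\Big|\le C\sqrt D\,\|q(\delta)\|_{L^2(J)}\log^2u+u^{-5}. \tag{A.5}$$

To prove (A.5), replace $\delta$ on $J$ by a Taylor polynomial $P$ of degree $O(D)$ with $C^1$ error at most $e^{-D}$. By (A.4), this changes the integral by at most $e^{-D/2}$. Each set $E_y=\{\pm q(P)>y\}$ is a union of $O(D)$ intervals, and
$$|E_y|\le\min\{2D,\ \|q(P)\|_{L^2(J)}^2/y^2\}.$$
By (A.3) and Cauchy–Schwarz, the increment of $B_i$ over $E_y$ is at most $C(\sqrt{D|E_y|}+Du^{-10})\log u$ in absolute value. Integrating over $y\in[0,1]$, split at $u^{-10}$, gives (A.5).

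**Step 3: three kinds of cells.** Let $J^+$ be $J$ together with its two neighbors. For a given $\delta$, call $J$

- *free* if $|\{t\in J:|\delta(t)|\le u\}|\le u^{-10}$;
- *locked* if $\int_{J^+}\min(\delta^2,1)\le M$;
- *mixed* otherwise.

Let $\mathcal E_J$ be the contribution of $J$ to $\mathcal E$, and let $\mathcal S_J$ be the sum of its two Brownian terms. All estimates below are uniform in $\delta$.

*Free cells.* Here $\int_Jq_0(\delta)$ and $\int_Jq_1(\delta)^2$ are $O(u^{-10})$. Thus (A.5) gives $\mathcal E_J\le1$.

*Mixed cells.* Put $\Theta(y)=\min(y^2,1)\mathbf 1\{|y|\le R_1\}$ and $\Delta_J=\int_{J^+}\Theta(\delta)$. We claim that
$$\Delta_J\ge M,\qquad \mathcal S_J=o(u^2\Delta_J). \tag{A.6}$$
Suppose first that $|\delta|\le R_1$ on $J^+$. Then $\Delta_J>M$, because $J$ is not locked. Writing $q_0=1-(1-q_0)$ and using (A.3) and (A.5), we obtain
$$|\mathcal S_J|\le Cu\sqrt{D\Delta_J}\log^2u=o(u^2\Delta_J).$$

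Suppose instead that $\sup_{J^+}|\delta|>R_1$. Consider any window of length $u^{3/2}$ in which $\{|\delta|\le u\}$ has measure at least $u^{-11}$. Lemma 2 with $d=\lfloor u^2/(52\log u)\rfloor$ shows that, on this window,
$$\sup|\delta|\le u^{13d+1}+uR\,u^{-d/3}<R_1 .$$
Such a window exists in $J$, since $J$ is not free. Slide it within $J^+$ until the supremum equals $R_1$. In the new window, $\{|\delta|\le u\}$ must have measure below $u^{-11}$. Hence $\Delta_J\ge u^{3/2}/2$. By (A.5), $|\mathcal S_J|\le CuD\log^2u=o(u^{7/2})$, which proves (A.6).

*Locked cells.* We claim that
$$\sup_J|\delta|\le R_1,\qquad \mathcal S_J=\beta\int_Jq_1(\delta)\,\xi\,dt+o(D). \tag{A.7}$$
Let $t_*$ lie within $D/2$ of $J$. With $j=\lceil u^2\rceil$ and $\operatorname{sinc}t=\sin t/t$, put
$$\delta_*(t)=\delta(t)\operatorname{sinc}^j\{(t-t_*)/j\}.$$
This function has type $5$. The factor multiplying $\delta$ is at most $e^{-j}$ in modulus when $|t-t_*|\ge D/2$. Hence $|\delta_*|\le1$ on the real line outside a set of measure $M$.

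Apply Lemma 2 on each interval of length $2M$, with $d=\lceil20eM\rceil$. It gives $\|\delta_*\|_\infty\le(4e)^d+\frac12\|\delta_*\|_\infty$. Consequently $|\delta|\le e^{CM}$ on the complex disc of radius $4$ about $t_*$. This proves the first part of (A.7).

It also shows that on each unit interval $U\subset J$, the function $\delta$ is within $e^{-C'M}$ in $C^1$ of a polynomial of degree $O(M)$, for any prescribed constant $C'$. Put $a_U=\min(1,\sup_U|\delta|)$. By Markov's polynomial inequality, that polynomial is at least half its maximum modulus on a subinterval of length $c/M^2$. Therefore
$$a_U^2\le CM^2\int_U\min(\delta^2,1)+e^{-M},\qquad \sum_{U\subset J}a_U^2\le CM^3 .$$

Let $J_0$ be the union of the unit intervals with $a_U<1$. It has $O(M^3)$ components. Each approximating polynomial has $O(M)$ monotone pieces, so
$$\|\{1-q_0(\delta)\}\mathbf 1_J\|_{BV}+\|q_1(\delta)\mathbf 1_J-\delta\mathbf 1_{J_0}\|_{BV}\le CM\sum_Ua_U^2+o(1)\le CM^4 .$$
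By (A.3) and (A.4), the $B_0$ term in $\mathcal S_J$ is thus $O\{u(\sqrt D+M^4)\log u\}=o(D)$.

For a component $J_1$ of $J_0$, consider $\delta\mathbf 1_{J_1}-K*(\delta\mathbf 1_{J_1})$ in three regions.

- Outside $J_1$, its $BV$ norm is $O(1)$, since $|\delta|\le1$ on $J_1$.
- Inside $J_1$ and within $M^2$ of an endpoint, its $BV$ norm is $O(M^3)$.
- On the rest of $J_1$, it equals $K*(\delta\mathbf 1_{J_1^c})$. This function and its derivative are at most $e^{-M}$ in modulus. Indeed, $|\delta|\le e^{CM}$ within $D/2$ of $J$ and $|\delta|\le e^{u^2}$ everywhere, while $M^{1.98}\gg M$ and $D^{0.99}\gg u^2$.

Summing over components, $\varphi=q_1(\delta)\mathbf 1_J$ satisfies $\|\varphi-K*\varphi\|_{BV}\le CM^6$. By (A.4),
$$\beta\Big|\int\varphi\,dB_1-\int\varphi\,\xi\,dt\Big|\le CuM^6\log u=o(D).$$
This proves (A.7).

**Step 4: integration.** There are at most $3^{N/D}$ assignments of kinds to cells. Fix one, with $n_L$ locked and $n_M$ mixed cells. Define $\Lambda(t,y)$ as follows.

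- On locked cells, $\Lambda=\beta^2\Upsilon(y)+\alpha u^2\Theta(y)+\beta q_1(y)\xi(t)$ for $|y|\le R_1$, and $\Lambda=-\infty$ otherwise.
- On other cells that are mixed or adjacent to a mixed cell, $\Lambda=\beta^2\Upsilon(y)+\alpha u^2\Theta(y)$.
- Elsewhere, $\Lambda=0$.

On a mixed cell, (A.6) gives $\mathcal S_J\le\frac\alpha3u^2\Delta_J-\frac\alpha6u^2M$. Almost every point lies in three sets $J^+$, and $u^2M=u^{1/20}D$. Every $\delta$ with the given assignment therefore satisfies
$$\mathcal E(\delta)\le\frac ND+o(D)\,n_L-\frac\alpha6u^{1/20}D\,n_M+\int\Lambda(t,\delta(t))\,dt. \tag{A.8}$$

Removing the conditioning in $\Pi$ costs a factor of at most two. Apply Lemma 1, with the logarithm of the $N(0,R^2)$ density added to $\Lambda$. This gives
$$\int e^{\int\Lambda(t,\delta(t))dt}\,\Pi(d\tilde f)\le2\exp\int\log z(t)\,dt,\qquad z(t)=Ee^{\Lambda(t,R\xi_0-f(t))}.$$

On a locked cell, we split the expectation according to $y=R\xi_0-f(t)$. For $|y|\le u^{-1/2}$,
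$$\Lambda(t,y)\le\tfrac12\beta^2-\tfrac12(1-3\alpha)u^2y^2+\beta y\xi(t).$$
Since $e^{\beta^2/2}/(uR)=e^{-\eta/2}$, this range contributes at most
$$\frac{e^{-\eta/2+o(1)}}{\sqrt{1-3\alpha}}\exp\Big\{\frac{\xi(t)^2}{2(1-3\alpha)}-\frac{f(t)^2}{2R^2}\Big\}. \tag{A.9}$$
The range $u^{-1/2}<|y|\le u$ contributes at most $Cu^2e^{-u/20}$, by the bound on $\Upsilon$. The range $u<|y|\le R_1$ contributes at most $Ce^{\alpha u^2}R_1/R\le Ce^{-u^2/400}$. Both are negligible relative to (A.9), because $|f|\le R\log u$.

It follows from (A.3) that, on a locked cell and for sufficiently small $\alpha$,
$$\int_J\log z\le\{-\eta/2+C\alpha+o(1)\}|J|\le-\eta D/4 .$$
There are at most $3n_M$ cells of the second kind in the definition of $\Lambda$. On them the same calculation applies with $\xi=0$, and the range $|y|>R_1$ adds at most $1+o(1)$. Thus $z\le3$ there.

Combining these bounds with (A.8), each assignment contributes at most $2e^{N/D}$. Hence $E_1(\mathcal L\mid f,B_0,B_1)\le2(3e)^{N/D}$ on the event (A.3). Markov's inequality gives (A.2). □

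### A.3. Localization of the estimator

Let $m_k\in\mathcal P_k$ be a best uniform approximation to $m$, and put $\gamma=m-m_k$ and $Q=EQ_n$. Conditions 3 and 4 give $s>1$ and $h^2+\|\gamma\|_\infty\le n^{-c}r_n$. Define
$$\mathcal V=\{v\in\mathcal P_k:\|v\|_2\le\ell\,(k/(nh))^{1/4}\}.$$
Every $v\in\mathcal P_k$ satisfies $\|v\|_\infty\le k\|v\|_2$. Since $5a+b<1$, we have $\|v\|_\infty\le n^{-c}$ on $\mathcal V$.

**Lemma 3.** *With probability tending to one, $Q_n$ attains its maximum, and every maximizer lies in $m_k+\mathcal V$. Uniformly on $\mathcal V$, the total variation of $v-\gamma$ is bounded and*
$$Q(m_k+v)-Q(m_k)=-\frac12\int\kappa v^2+O\{n^{-c}(\|v\|_2^2+r_n^2)\}. \tag{A.10}$$

*Proof.* We have $Q(f)=\int p(x)\,g_h(f(x)-m(x)\mid x)\,dx$, where $g_h=g*\phi_h$. By Condition 2, $g_h'(0\mid x)=O(h^2)$, and $g_h''(t\mid x)=g''(0\mid x)+O(|t|+h)$ near zero. This gives (A.10). Together with the separation in Condition 2, it also gives, for all $v\in\mathcal P_k$,
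$$Q(m_k)-Q(m_k+v)\ge c\int\min(v^2,1)-o(r_n^2)\ge c\min(\|v\|_2^2,k^{-2})-o(r_n^2).$$

Next, $\phi_h(z)=h^{-1}\int_0^\infty\mathbf 1\{|z|\le th\}\,t\phi(t)\,dt$. The sets $\{|y-f(x)|\le th\}$ have probability at most $Cth$ and form a class of VC dimension $O(k)$. By (T2), with probability tending to one,
$$\sup_{\mathcal P_k}|Q_n-Q|\le C\sqrt{k\ell/(nh)}=o(k^{-2}).$$
On this event, $Q_n(m_k+v)\ge Q_n(m_k)$ forces $v$ into the compact set $\mathcal V$.

Finally, Legendre's equation gives $\int(1-x^2)v'^2\le k^2\|v\|_2^2$, and Markov's inequality gives $\|v'\|_\infty\le k^3\|v\|_2$. Splitting at distance $k^{-2}$ from the endpoints yields $\int|v'|\le Ck\sqrt\ell\,\|v\|_2=o(1)$. A polynomial of degree $d$ has variation at most $2d$ times its supremum norm. The series $\gamma=\sum_{i\ge0}(m_{2^{i+1}k}-m_{2^ik})$ therefore shows that $\gamma$ is absolutely continuous, with variation $O(k^{1-s})$. □

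Write $\hat v=\hat m_k-m_k$. We will use the change of variable
$$x=\cos(\pi\tau/k),\qquad 0\le\tau\le k,\qquad |d\tau|=k\omega(x)\,dx .$$
It identifies $\mathcal P_k$ with the even $2k$-periodic trigonometric polynomials with frequencies in $(-\pi,\pi)$.

### A.4. Proof of Theorem 1

For $a+5b>1$, the result follows from Theorem 2(a), proved below. Suppose that $a+5b<1$, and put
$$S_n(v)=-(P_n-P)\{\phi_h'(Y-m_k(X))\,v(X)\}.$$
We first bound the remainder $(Q_n-Q)(m_k+v)-(Q_n-Q)(m_k)-S_n(v)$.

Divide $[-1,1]$ into the images $U$ of the $k$ unit intervals in $\tau$. Each has $|U|\ge ck^{-2}$, so $nh|U|\ge1$. On $U$, every $v\in\mathcal V$ is within $n^{-20}$ of a polynomial in $\tau$ of degree $O(\ell)$. The restrictions to $U$ thus have a uniform $n^{-10}$-net of size $e^{C\ell^2}$. By Markov's polynomial inequality, $b_U=\sup_U|v|$ also satisfies
$$|U|\,b_U^2\le\ell^C\|v\|_{L^2(U)}^2+n^{-30}.$$

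Let $e_U=\min(b_U^2/h^2,\ b_U/h)$. The Taylor remainder for one observation, restricted to $X\in U$, is bounded by $Ce_U/h$ and has variance at most $C|U|e_U^2/h$. Apply Bernstein's inequality on the nets. With probability tending to one, for all $U$ and $v$, the contribution of $U$ is at most
$$\ell^C\min\Big\{\frac{\|v\|_{L^2(U)}^2}{\sqrt{n|U|h^5}},\ \frac{\|v\|_{L^2(U)}}{\sqrt{nh^3}}\Big\}+n^{-5}.$$

Fix $0<c_1<1-a-5b$. Use the first bound when $|U|\ge n^{-c_1}/k$. There are $O(1+kn^{-c_1})$ other intervals, and for these use the second bound and Cauchy–Schwarz. With (A.10), we obtain, uniformly on $\mathcal V$,
$$Q_n(m_k+v)-Q_n(m_k)=S_n(v)-\frac12\int\kappa v^2+o_p(\|v\|_2^2+r_n^2).$$

In Legendre coordinates, $S_n$ is an average of independent centered vectors. Their norms are at most $Ck/h^2$, and their covariance eigenvalues are of order $h^{-3}$. Hence $E\|S_n\|^2\asymp r_n^2$ and
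$$\operatorname{Var}(\|S_n\|^2)\le Cr_n^4\{1/k+k/(nh)\}=o(r_n^4).$$
The maximizer $v^*$ of $S_n(v)-\frac12\int\kappa v^2$ therefore has $\|v^*\|_2\asymp r_n$ and lies in $\mathcal V$, with probability tending to one. Comparing $Q_n$ at $m_k+\hat v$ and $m_k+v^*$ gives $\|\hat v-v^*\|_2=o_p(r_n)$. Since $\|\gamma\|_2=o(r_n)$, the result follows. □

### A.5. Proof of Theorem 2

Now $a+5b>1$, so $\log\lambda\asymp\ell$.

**Step 1: Gaussian approximation.** Insert a fixed smooth cutoff $\rho(\epsilon_i)$ in $Q_n$. Take it equal to one near zero and supported where $G$ is smooth and $g$ is bounded below. On $m_k+\mathcal V$, this changes $Q_n$ and $Q$ by $O(e^{-c/h^2})$.

The pair $(\int_{-1}^Xp,\ G(\epsilon\mid X))$ is uniform on the unit square. Express $\rho(t)\phi_h(t+\gamma(x)-v(x))$ in these coordinates. By the variation bound in Lemma 3, the integral of its absolute mixed derivative and its variations on the edges are $O(h^{-2})$. Integration by parts and (T3) give, uniformly on $\mathcal V$,
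$$(Q_n-Q)(m_k+v)=n^{-1/2}\!\int\!\rho(t)\phi_h(t+\gamma-v)\sqrt{p(x)g(t\mid x)}\,dW+O_p\Big(\frac{\ell^2}{nh^2}+\frac1{\sqrt n}\Big).$$
Here $W$ is white noise in $(x,t)$, and the last error term comes from replacing the bridge by white noise. Both errors are $o(r_n^2)$, because $a>0$ and $b\le1/3$.

**Step 2: division into blocks.** In the variable $\tau$, fill $[k\ell^{-3},k-k\ell^{-3}]$ with blocks $I_j$ of length $L=\ell^8$, separated by gaps of length $2\ell^5$. Let $\mathcal X_j$ be the image of $I_j$ in $[-1,1]$. The remaining set $\mathcal X_0$ has measure $O(\ell^{-3})$.

Evaluate $p$, $g(0\mid\cdot)$, $\kappa$ and $\omega$ at a fixed point of $\mathcal X_j$. Define $A_j>0$, $u_j>1$ and $R_j$ by
$$A_j^2=\frac{p\,g(0\mid\cdot)}{2\sqrt\pi\,nhk\omega},\qquad u_je^{-u_j^2}=\frac{2h^2\kappa}{k\omega A_j},\qquad R_j=\frac{e^{u_j^2/2}}{u_j}.$$
The middle quantity is of order $(\lambda\omega)^{-1/2}$, and $\omega\le C\ell^3$ on the blocks. Thus, uniformly in $j$ and $x\in\mathcal X_j$,
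$$u_j^2\sim\tfrac12\log\lambda,\qquad 2h^2R_j^2\sim r_n^2\sigma^2(x),\qquad w_j:=\frac{A_jL}{u_jr_n^2}\sim\int_{\mathcal X_j}\kappa\sigma^2. \tag{A.11}$$
In particular, $\sum_jw_j=O(1)$.

In the Gaussian integral, discard $\mathcal X_0$, replace $\rho(t)\sqrt{g(t\mid x)}$ by $\sqrt{g(0\mid x)}$, and freeze the coefficients on each block in the variable $\tau$. The resulting difference has variance at most $C\ell^{-3}/(nh)$. By (T1), its supremum on $\mathcal V$ is
$$O_p\{\ell^{-1}\sqrt{k/(nh)}\}=o_p(r_n^2).$$
Freezing the coefficients in (A.10) costs $O(n^{-c}r_n^2)$.

Put $F=v/(\sqrt2h)$ and use the vertical coordinate $y=(t+\gamma)/(\sqrt2h)$. The shear by $\gamma$ preserves white noise. We obtain, uniformly on $\mathcal V$,
$$\frac{Q_n(m_k+v)-Q(m_k)}{r_n^2}=\sum_j\frac{w_j}LH_j(F)-\frac1{2r_n^2}\int_{\mathcal X_0}\kappa v^2+o_p(1), \tag{A.12}$$
where $H_j$ is the functional (A.1) on $I_j$ with parameter $u_j$.

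**Step 3: cutting and pasting.** Convolve the indicator of the $(\ell^5/2)$-neighborhood of $I_j$ with the probability density proportional to $\operatorname{sinc}^{2d}\{\tau/(2d\ell^3)\}$, where $d=\lfloor\ell^2/20\rfloor$. The result $\vartheta_j$ has type $\ell^{-3}$ and values in $[0,1]$. On $I_j$ it is within $e^{-c\ell^2}$ of one. At any distance $\Delta\ge\ell^5$ from $I_j$, it is at most $e^{-c\ell^2}\Delta^{-2}$.

*Upper bound.* Periodize $\vartheta_jF$ with period $L+2\ell^5+O(1)$, and stretch $\tau$ by the factor $1+\ell^{-3}$. Choose the period so that it becomes an odd integer $N$. The result lies in $\mathcal T_N$, is bounded by $e^{Cu_j^2}$, and agrees with $F$ on the block up to $e^{-c\ell^2}$.

By (T1), applied to pairs of such functions, this discrepancy changes $H_j$ by $o(L)$. Stretching multiplies the noise and the deterministic integrals by factors $1+O(\ell^{-3})$. Since $\sup|Z_I|\le CNu_j$ by (T1), this changes the bound in Proposition 1(i) by $o(L)$.

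We have $N\asymp u_j^{16}$, and the complement of the block has length $O(Nu_j^{-6})$. Proposition 1 therefore applies, and the failure probabilities sum to $o(1)$ over the blocks. For fixed $\psi$ and $\eta$ as in that proposition, with probability tending to one,
$$\frac1L\Big\{H_j(F)+\int_{I_j}\psi(F/R_j)\Big\}\le u_j^2+\log Ee^{\psi(\xi_0)}+\eta\quad\text{for all }j\text{ and }v\in\mathcal V. \tag{A.13}$$

*Lower bound.* Apply Proposition 1(ii) in the same way, with stretching factor $1-\ell^{-3}$. It provides functions $T_j$ of type $\pi(1-\ell^{-3})$ with
$$\|T_j\|_\infty\le u_jR_j,\qquad H_j(T_j)\ge L(u_j^2-\eta).$$
Put $F_0=\sum_j\vartheta_jT_j$ and
$$F(\tau)=\sum_{i\in\mathbb Z}\{F_0(2ki+\tau)+F_0(2ki-\tau)\}.$$
This function is even and $2k$-periodic, with frequencies in $(-\pi,\pi)$. It therefore corresponds to some $v\in\mathcal P_k$. It agrees with $T_j$ on $I_j$ up to $e^{-c\ell^2}$, which is again negligible.

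By (A.11), $\|v\|_2^2\le C\ell r_n^2$ and $\int_{\mathcal X_0}v^2\le C\ell^{-2}r_n^2$. In particular, $v\in\mathcal V$. Use it as a competitor in (A.12), and put
$$\hat F=\hat v/(\sqrt2h),\qquad d_j=u_j^2-H_j(\hat F)/L.$$
Since $\eta$ is arbitrary,
$$\sum_jw_jd_j+\frac1{2r_n^2}\int_{\mathcal X_0}\kappa\hat v^2\le o_p(1).$$
By (A.13) with $\psi=0$, we also have $\min_jd_j\ge-o_p(1)$. Consequently
$$\sum_jw_j|d_j|=o_p(1),\qquad\int_{\mathcal X_0}\hat v^2=o_p(r_n^2). \tag{A.14}$$

**Step 4: conclusion.** Let $\psi(y)=y^2$, or let $\psi$ be bounded with two bounded continuous derivatives. Apply (A.13) to $\pm\theta\psi$ for small $\theta>0$. Since $\log Ee^{\pm\theta\psi(\xi_0)}=\pm\theta E\psi(\xi_0)+O(\theta^2)$,
$$\Big|\frac1L\int_{I_j}\psi(\hat F/R_j)-E\psi(\xi_0)\Big|\le\frac{|d_j|+\eta}\theta+C\theta .$$
Sum with the weights $w_j$ and use (A.14). Letting $n\to\infty$, then $\eta\to0$, then $\theta\to0$, gives
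$$\sum_jw_j\Big|\frac1L\int_{I_j}\psi(\hat F/R_j)-E\psi(\xi_0)\Big|\xrightarrow{p}0. \tag{A.15}$$

For $\psi(y)=y^2$, we have, uniformly in $j$,
$$\frac{w_j}L\int_{I_j}(\hat F/R_j)^2=\{1+o(1)\}\,r_n^{-2}\int_{\mathcal X_j}\kappa\hat v^2 .$$
Multiply by the value of $\varphi/\kappa$ at a point of $\mathcal X_j$ and sum over $j$. Part (a) follows from (A.11), (A.14), (A.15) and $\|\gamma\|_\infty=o(r_n)$.

For part (b), put $\hat T=(\hat m_k-m)/(r_n\sigma)$. Uniformly on the blocks, $\hat F/R_j=\{1+o(1)\}\hat T+o(1)$. Also $\|\hat T\|_2=O_p(1)$ by part (a), $|\mathcal X_j|\le Cw_j$ and $|\mathcal X_0|\to0$. For bounded smooth $\psi$ as above and continuous $\varphi$, (A.15) therefore gives
$$\int\varphi\,\psi(\hat T)\,dx\xrightarrow{p}E\psi(\xi_0)\int\varphi\,dx .$$
Approximate $\mathbf 1_A$ in $L^1$ by continuous functions, and bound $\mathbf 1_{(-\infty,z]}$ above and below by smooth functions. This proves (b). □

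### A.6. Proof of Corollary 1

At every interior point, $s_n(x)/r_n\asymp(\lambda\log\lambda)^{1/4}\to\infty$. If the stated normal limit holds at $x$, then $P\{|\hat T(x)|\le1\}\to0$, whatever the centering.

Let $A$ be the Borel set of points where this probability tends to zero. By dominated convergence, $E|\{x\in A:|\hat T(x)|\le1\}|\to0$. By Theorem 2(b), the same expectation tends to $|A|\{2\Phi(1)-1\}$. Hence $|A|=0$. □
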